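\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Examples}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\oX}{\overline{X}}
\newcommand{\uX}{\underline{X}}

\begin{document}

\title[Inhibitory neurons beyond uniform summability]{How far beyond uniform summability can a system of inhibitory neurons go?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite Galves--L\"ocherbach networks with only inhibitory synapses and with bounded initial potentials, spontaneous rates and Lipschitz constants. The neurons are arranged in levels, and a neuron of level $n$ receives total weight at most $d_n$, all of it from levels at most $n+1$, where $(d_n)$ is nondecreasing. For nondecreasing convex intensities, all such networks have a unique solution if and only if $\sum_n d_n^{-1/\beta}=\infty$, where $\beta=1.27846\ldots$ solves $(\beta-1)e^{\beta}=1$. If the slope of an intensity may drop to a fraction $\lambda\in[0,1]$ of its earlier values, the same statement holds with $(\beta-1)e^{\beta}=\lambda$.
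\end{abstract}

\maketitle

\section{Introduction}

We study infinite systems of spiking neurons of the kind introduced by Galves and L\"ocherbach \cite{G-L}. A neuron $i$ with membrane potential $x\geq0$ spikes at rate $\phi_i(x)$. When a neuron $j$ spikes, its own potential returns to zero, and the potential of every other neuron $i$ changes by the synaptic weight $W_{ji}$, without going below zero. The usual hypothesis for constructing the infinite system is the Property of Uniform Summability (PUS):
\begin{equation}\label{PUS}
\sup_{i}\sum_{j\neq i}|W_{ji}|<\infty .
\end{equation}
Papageorgiou \cite{P} pointed out that (\ref{PUS}) treats inhibition as if it were excitation, and suggested that inhibitory neurons should be able to interact freely. This is certainly so where explosion is concerned, since potentials can only decrease when all weights are negative or zero. But (\ref{PUS}) has a second role, which is to make the equations determine the process. A spike can prevent another spike, whose absence permits a third, and so on, and such a chain might arrive from infinity. We ask how strong the inhibition can be before this happens.

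Networks with inhibitory couplings go back at least to \cite{Cot} and \cite{K-M-R}. For infinite systems with reset, stationary versions are constructed under summability conditions in \cite{G-L} and \cite{H-L}; see also \cite{G-M}. Condition (L) of \cite{P}, a version of which is also used in \cite{P2}, drops (\ref{PUS}) but makes the total spiking rate finite. Delattre, Fournier and Hoffmann \cite{D-F-H} prove well-posedness of infinite Hawkes systems under a weighted summability condition, which forces the total weight of the synaptic paths of length $n$ into a neuron to grow at most geometrically. For particle systems on graphs of unbounded degree, Guha Mazumder \cite{GM} uses exponential growth conditions on walks, while Ganguly and Ramanan \cite{G-R} use a percolation condition. The latter authors also give a system with several strong solutions on a graph of superexponential growth. These general criteria make no use of the sign of the interaction, and we know of no earlier sharp growth condition for inhibitory systems.

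The purpose of this paper is to find that condition. Suppose that all synapses are inhibitory, that the intensities are nondecreasing and convex, and that the initial potentials, the rates $\phi_i(0)$ and the Lipschitz constants are bounded. Let the sum in (\ref{PUS}) be at most $d_n$ for neurons of level $n$, where $(d_n)$ is nondecreasing and a synapse descends by at most one level. We prove that every such network is well posed if and only if
\begin{equation}\label{crit}
\sum_n d_n^{-1/\beta}=\infty,\qquad (\beta-1)e^{\beta}=1,\qquad \beta=1.27846\ldots
\end{equation}
When the series converges, we construct a network with $\phi_i(x)=x$ whose finite truncations converge to two solutions with different laws. Both directions extend to nonconvex intensities, with an exponent that decreases continuously to $1$ as convexity is lost. The converse concerns the worst network with a given growth, and we do not claim that every faster growing network is ill posed. The absence of excitation is needed: if positive weights are allowed, uniqueness can fail whenever $\sum_n1/d_n<\infty$.

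The gain comes from the fact that a neuron pays for the inhibition it receives with its own potential. As a result, in the convex case, the synaptic paths of length $n$ that are still effective at time $t$ have expected total weight $O(n!/t^n)$, however large the weights are. The exponent arises from the competition between this bound and the growth of a disagreement along the same paths.

Some ingredients are classical. The alternating upper and lower bounds are those used for anti-monotone systems in \cite{H-N}. Condition (\ref{crit}) has the form of the Denjoy--Carleman condition for quasi-analyticity, and at the exponent $1$ we adapt Bang's real variable argument (see \cite{N-S-V}). A fractional power also appears in Korenblum's condition for the disc \cite{Kor}. The number $-0.27846\ldots$ is the point where Szeg\H{o}'s curve for the partial sums of the exponential series meets the negative axis \cite{Sz}. None of these results is needed in the proofs.

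The paper is organized as follows. Section \ref{WP} presents the model and the conditions. Existence and uniqueness are proved in Subsection \ref{s2.1}, under a criterion that also allows interactions of infinite range. Sharpness is proved in Subsection \ref{s2.2}.

\section{Well-posedness}\label{WP}

The weights are $W_{ji}=-v_{ji}\leq0$ for $j\neq i$. We set $v_{ii}=\infty$, so that the reset becomes an inhibition of a neuron by itself. Let $(N^i(ds,dz))_{i\in\N}$ be independent Poisson random measures on $\R_+\times\R_+$ with intensity $ds\,dz$. Given initial potentials $x^i\geq0$, the potentials $X^i\geq 0$ and the spike counts $Z^i$ solve
\begin{align}
X^i_t&=x^i-a_i\int_0^tg(X^i_s)\,ds-\sum_{j\in\N}\int_{(0,t]}(v_{ji}\wedge X^i_{s-})\,dZ^j_s,\label{eqX}\\
Z^i_t&=\int_{(0,t]}\int_0^\infty\mathbf 1_{\{z\leq\phi_i(X^i_{s-})\}}\,N^i(ds,dz).\label{eqZ}
\end{align}
These equations correspond to the generator in \cite{P} when there are no positive weights. Throughout, $a_i\geq0$, and $g$ is nondecreasing and Lipschitz with $g(0)=0$. Each $\phi_i:[0,x^i]\to\R_+$ is nondecreasing and admits a Lipschitz constant $L_i>0$. We measure the synaptic paths of length $n$ into $i$ by
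\[
M_0(i)=\phi_i(0)+L_ix^i,\qquad M_{n+1}(i)=L_i\sum_{j\in\N}(v_{ji}\wedge x^i)\,M_n(j),
\]
and we always assume that these numbers are finite.

An atom $(s,z)$ of $N^i$ with $z\leq M_0(i)$ is called a \emph{candidate} of $i$. Almost surely, all candidates have distinct times. Since $M_1(i)<\infty$, it is also almost sure that, for all $i$ and $t$, the numbers $v_{ji}\wedge x^i$ are summable over the candidates of all neurons $j$ up to time $t$. We identify a set $Z$ of candidates with its counting processes $(Z^j)$.

Every such set determines a solution $X(Z)$ of (\ref{eqX}). Indeed, the flow of the drift and the maps $y\mapsto(y-v)_+$ are nondecreasing and $1$-Lipschitz. So, for finite $Z$, removing a candidate of $j$ raises $X^i$ by an amount between $0$ and $v_{ji}\wedge x^i$. For general $Z$ we take the locally uniform limit along finite subsets. The solution is unique, since neither the drift nor the jumps increase the distance between two solutions. The map $Z\mapsto X(Z)$ reverses order, and if $Z_m\to Z$ candidate by candidate, then $X^i(Z_m)\to X^i(Z)$ locally uniformly.

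Let $\Psi(Z)$ consist of the candidates $(s,z)$ of each $i$ with $z\leq\phi_i(X^i_{s-}(Z))$. A \emph{solution} is a fixed point of $\Psi$. It is \emph{strong} if it is adapted to the completed filtration of the Poisson measures. For finite $\Lambda\subset\N$, let $Z_\Lambda$ be the solution of the network restricted to $\Lambda$. We call the network \emph{well posed} if almost surely it has exactly one solution, this solution is strong, and it is the limit of $Z_\Lambda$ as $\Lambda\uparrow\N$.

For $\lambda\in[0,1]$ define $\beta\geq1$, $q$ and $\theta$ by
\begin{equation}\label{beta}
(\beta-1)e^\beta=\lambda,\qquad q=\beta-1,\qquad\theta=1/\beta .
\end{equation}
Thus $\beta$ increases from $1$ at $\lambda=0$ to $1.27846\ldots$ at $\lambda=1$. Let $d=(d_n)_{n\geq0}$ be a positive nondecreasing sequence. We consider the following conditions.

\begin{itemize}
\item \underline{Condition (S$_\lambda$):} The slopes do not drop too much. For every $i$,
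\[\phi_i'(y)\geq\lambda\,\phi_i'(x)\]
whenever $0<x<y<x^i$ and both derivatives exist.

\item \underline{Condition (M$_\lambda$):} The paths do not grow too fast. For every $i$,
\[\sum_{n\geq1}M_n(i)^{-\theta/n}=\infty,\]
where a term with $M_n(i)=0$ counts as infinite.

\item \underline{Condition (G$_d$):} The total input grows at most like $d$. The numbers $x^i$, $\phi_i(0)$ and $L_i$ are bounded by a constant $R$, and there are levels $\ell(i)\in\{0,1,\dots\}$ such that
\[\ell(j)\leq\ell(i)+1\ \text{ whenever }v_{ji}>0,\qquad\sum_{j\neq i}v_{ji}\leq d_{\ell(i)}.\]
\end{itemize}

Condition (S$_1$) is convexity, while (S$_0$) always holds. A common intensity that is $C^1$ with positive derivative on $[0,R]$, such as a logistic function, satisfies (S$_\lambda$) with $\lambda=\min\phi'/\max\phi'>0$. Under (G$_d$), induction on $n$ gives
\begin{equation}\label{MG}
M_n(i)\leq(R+R^2)\prod_{k=0}^{n-1}R\,(R+d_{\ell(i)+k}).
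\end{equation}

\subsection{Existence and uniqueness}\label{s2.1}
Before the first theorem, we compare these conditions with the usual ones.

\begin{example}
\underline{Example 1:} Suppose that $\sum_ip_iM_0(i)<\infty$ and $\sum_ip_iL_i(v_{ji}\wedge x^i)\leq Cp_j$ for some $p_i>0$ and all $j$. This is the analogue of the condition in \cite{D-F-H}, and with $p_i=1$ it covers Condition (L) of \cite{P} for bounded initial potentials. It gives $M_n(i)=O(C^n)$. Condition (M$_\lambda$) allows $M_n(i)$ to be as large as $C^n(n!)^\beta$.

\underline{Example 2:} On a connected graph take $\phi_i(x)=x$, $x^i=1$, $a_i=0$, and $v_{ji}=1$ between neighbours. This is random sequential adsorption (see \cite{P-S} for bounded degrees). By (\ref{MG}), Conditions (S$_1$) and (M$_1$) hold if the degrees at distance $n$ from a fixed vertex are $O(n^{1.278})$. Consider in particular a tree with $\lceil(n+1)^{5/4}\rceil$ children per vertex of depth $n$. With positive probability it has an infinite ray along which the first candidate times decrease: follow children whose times lie in successive intervals of length $n^{-9/8}$. So the clans of ancestors used in graphical constructions can be infinite.

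\underline{Example 3:} This example lies outside our class, because it has positive weights. Let $\phi_i(x)=x$, $x^i=0$, $a_i=0$, and let the only weights be $W_{n+1,n}=+d_n$, with $\sum_n1/d_n<\infty$. The silent process is a solution. Now force neuron $m$ to spike at time $0$. For $n<m$ the resulting spike time of neuron $n$ is nondecreasing in $m$, has mean at most $\sum_k1/d_k$, and belongs to a fixed locally finite set. It is therefore eventually constant, and the limit is a second solution. Sending an equal negative weight from each neuron to an extra silent neuron changes nothing, so the domination Condition (A) of \cite{P} does not restore uniqueness.
\end{example}

\begin{theorem}\label{thm1}
Let $0<\lambda\leq1$. An inhibitory network that satisfies \textup{(S$_\lambda$)} and \textup{(M$_\lambda$)} is well posed.
\end{theorem}

\begin{proof}
The first two steps use only (S$_\lambda$), and they are also valid for $\lambda=0$.

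\emph{Step 1: upper and lower spike trains.} Set $Z^{(0)}=\emptyset$ and $Z^{(k+1)}=\Psi(Z^{(k)})$. Since $\Psi$ reverses inclusion, the even iterates increase to a set $\uZ$, and the odd iterates decrease to a set $\oZ\supset\uZ$. All these sets are adapted. For adapted $Z$, the compensation formula shows that almost surely no candidate of $i$ lies on the graph of $s\mapsto\phi_i(X^i_{s-}(Z))$. We may therefore pass to the limit, and get
\[
\oZ=\Psi(\uZ),\qquad\uZ=\Psi(\oZ).
\]
Write $\oX=X(\uZ)$ and $\uX=X(\oZ)$. Then $\uX\leq\oX$, and $\oZ^j$ and $\uZ^j$ have intensities $\phi_j(\oX^j_{t-})$ and $\phi_j(\uX^j_{t-})$.

Let $Z$ be either a solution or a limit point of $Z_\Lambda$ as $\Lambda\uparrow\N$. In both cases $Z\subset\Psi(Z)$, and $Z$ contains every candidate with $z<\phi_i(X^i_{s-}(Z))$. Hence $Z^{(2k)}\subset Z$ implies $Z\subset Z^{(2k+1)}$, which implies $Z^{(2k+2)}\subset Z$. So $\uZ\subset Z\subset\oZ$. The sets of candidates form a compact space, so it suffices to prove that $\uZ=\oZ$ almost surely.

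\emph{Step 2: two chains of inequalities.} Define
\[
\psi_i(y)=\phi_i(0)+\int_0^y\operatorname*{ess\,sup}_{(0,x)}\phi_i'\;dx .
\]
This function is convex, nondecreasing and $L_i$-Lipschitz. By (S$_\lambda$) we have $\lambda\psi_i'\leq\phi_i'\leq\psi_i'$ almost everywhere, so
\begin{equation}\label{psi}
\lambda\psi_i\leq\phi_i,\qquad\phi_i(y)-\phi_i(x)\leq\psi_i(y)-\psi_i(x)\quad\text{for }x\leq y.
\end{equation}
Put $\rho_{ij}(y)=\psi_i(y)-\psi_i((y-v_{ji})_+)$. By convexity $\rho_{ij}$ is nondecreasing, and $0\leq\rho_{ij}\leq L_i(v_{ji}\wedge x^i)$. Let
\[
S^i=\tfrac12\big(\psi_i(\oX^i)+\psi_i(\uX^i)\big),\qquad U^i=\tfrac12\big(\psi_i(\oX^i)-\psi_i(\uX^i)\big).
\]
We claim that, as Stieltjes measures,
\begin{equation}\label{SU}
\begin{split}
dS^i_t&\leq-\frac12\sum_j\rho_{ij}(\uX^i_{t-})\,d(\oZ^j+\uZ^j)_t,\\
dU^i_t&\leq\frac12\sum_j\rho_{ij}(\uX^i_{t-})\,d(\oZ^j-\uZ^j)_t .
\end{split}
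\end{equation}
A candidate of $j$ in $\uZ$ lowers $\psi_i(\uX^i)$ by $\rho_{ij}(\uX^i_{t-})$, and lowers $\psi_i(\oX^i)$ by at least as much. A candidate in $\oZ\setminus\uZ$ has only the first effect. The drift does not increase $S^i$. Nor does it increase $U^i$, because the product of $g$ and the left derivative of $\psi_i$ is nondecreasing. This proves (\ref{SU}) for any two nested finite sets of candidates. The general case follows by approximation in the integrated inequalities.

Fix a neuron $o$ and write $M_n=M_n(o)$. For a sequence $\gamma=(i_0,\dots,i_n)$ with $i_0=o$, repetitions allowed, let
\[
Q_\gamma(t)=\prod_{k=0}^{n-1}\rho_{i_ki_{k+1}}(\uX^{i_k}_t).
\]
Summing over all such sequences, define
\[
f_n(t)=\sum_\gamma\E\big[Q_\gamma(t)S^{i_n}_t\big],\qquad u_n(t)=\sum_\gamma\E\big[Q_\gamma(t)U^{i_n}_t\big].
\]
Each term is bounded by the corresponding term in the expansion of $M_n$. There are no fixed jump times, so $f_n$ and $u_n$ are continuous by dominated convergence.

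The process $Q_\gamma$ is nonincreasing, because potentials are. Hence $d(Q_\gamma Y)_t\leq Q_\gamma(t-)\,dY_t$ for $Y=S^{i_n}$ and for $Y=U^{i_n}$. We insert (\ref{SU}), replace the spike trains by their compensators, and use (\ref{psi}). The sum over $j$ lengthens $\gamma$ by one step, and we obtain
\begin{equation}\label{chain}
df_n\leq-\lambda f_{n+1}\,dt,\qquad du_n\leq u_{n+1}\,dt,\qquad0\leq u_n\leq f_n\leq M_n,\qquad u_n(0)=0.
\end{equation}
Since $\E(\oZ^o_t-\uZ^o_t)\leq2\int_0^tu_0(s)\,ds$, it remains to deduce that $u_0\equiv0$.

\emph{Step 3: a generating function.} By iterating the second inequality in (\ref{chain}),
\begin{equation}\label{taylor}
u_n(t)\leq M_k\frac{t^{k-n}}{(k-n)!}\qquad\text{for }n\leq k.
\end{equation}
So we may assume that every $M_k$ is positive. After dividing all $f_n$, $u_n$ and $M_n$ by one constant, which does not affect (M$_\lambda$), we may also assume that $M_0\leq e^{-1}$.

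By the first inequality in (\ref{chain}), the sum $\sum_{n=k}^{p}f_n(t)(\lambda t)^{n-k}/(n-k)!$ is nonincreasing in $t$ for every $p\geq k$. Put $h_n(t)=u_n(t)(\lambda t)^n/n!$ and $(n)_k=n(n-1)\cdots(n-k+1)$. It follows that
\begin{equation}\label{mom}
\sum_n(n)_k\,h_n(t)\leq M_kt^k\qquad\text{for }k\geq0 .
\end{equation}
By (\ref{beta}) we have $q=\lambda e^{-\beta}$. Define
\[
\Phi(t)=\sum_nu_n(t)\frac{(qt)^n}{n!}=\sum_nh_n(t)e^{-\beta n}\leq e^{-1}.
\]
Write $\mu_k=M_k^{1/k}$. Using (\ref{taylor}) for $n<k$ and (\ref{mom}) for $n\geq k$, we get
\begin{equation}\label{flat}
\Phi(t)\leq\sum_nh_n(t)\leq\frac{M_k(2t)^k}{k!}\leq\Big(\frac{2e\mu_kt}{k}\Big)^k\qquad\text{for }k\geq1.
\end{equation}

Suppose that $\Phi(T)>0$ for some $T>0$. Where $\Phi>0$, let $H=-\log\Phi\geq1$, and let $m=m(t)$ be the mean of the probability weights $h_ne^{-\beta n}/\Phi$. Jensen's inequality gives $e^{\beta m}\leq\sum_nh_n/\Phi\leq e^H$, that is, $\beta m\leq H$. On the other hand, (\ref{chain}) gives
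\[
d\Phi\leq\Big(1+\frac1q\Big)m\,\Phi\,\frac{dt}t=\frac{\beta m}{q}\,\Phi\,\frac{dt}t .
\]
The series involved converge uniformly by (\ref{mom}). So $\Phi$ is continuous and locally of bounded variation on $(0,\infty)$, and the chain rule yields
\begin{equation}\label{mono}
d\log(tH^q)\geq\Big(1-\frac{\beta m}H\Big)\frac{dt}t\geq0 .
\end{equation}
In particular $H$ cannot become infinite as $t$ decreases from $T$ to a positive time. Thus $\Phi>0$ on $(0,T]$.

\emph{Step 4: the contradiction.} Put $r(t)=H(t)/t$ and $c=e^{-8}$. We claim that, for $k\geq1$ and $0<t\leq T$,
\begin{equation}\label{gain}
\mu_k\leq c\,r(t)\quad\Longrightarrow\quad k\leq H(t)-\beta m(t).
\end{equation}
Assume that $\mu_kt\leq cH$. If $k\geq H/4$, then (\ref{flat}) gives $e^{-H}\leq(8ec)^k<e^{-4k}\leq e^{-H}$, which is absurd. So $k<H/4$. If $m\leq H/2$, the claim follows from $\beta<3/2$. Otherwise $m-k\geq H/4$. We then apply Jensen's inequality to the convex function $y\mapsto e^{\beta y}(y-k)_+^k$, and use $(n-k)_+^k\leq(n)_k$ and (\ref{mom}):
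\[
e^{\beta m}(H/4)^k\leq e^H\sum_n(n)_k\,h_n\leq e^H(cH)^k .
\]
Hence $H-\beta m\geq k\log\frac1{4c}\geq k$, which proves (\ref{gain}).

Let $V=(tH^q)^\theta=Hr^{-\theta}$. From (\ref{mono}) and (\ref{gain}),
\begin{equation}\label{dV}
dV\geq\theta\,(H-\beta m)\,r^{-\theta}\,\frac{dt}t\geq\theta\sum_{k\geq1}\mathbf 1_{\{\mu_k\leq cr\}}\,r^{-\theta}\,\frac{dt}t .
\end{equation}
By (\ref{gain}), all but finitely many $k$ satisfy $\mu_k>c\,r(T)$. Since $r(t)\to\infty$ as $t\downarrow0$, each such $k$ has a first time $t_k\in(0,T)$ with $r(t_k)=\mu_k/c$. By (\ref{mono}) the function $t^{\beta/q}r(t)$ is nondecreasing. So for $t\leq t_k$ we have both $\mu_k\leq c\,r(t)$ and $r(t)^{-\theta}\geq(c/\mu_k)^\theta(t/t_k)^{1/q}$. Integrating (\ref{dV}), we find
\[
V(T)\geq\theta\,q\,c^\theta\sum_{k:\ \mu_k>cr(T)}\mu_k^{-\theta}.
\]
The right hand side is infinite by (M$_\lambda$), while $V(T)$ is finite. Hence $\Phi\equiv0$, so $u_0\equiv0$, and the theorem is proved.
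\end{proof}

In terms of the total input we obtain the following criterion, which also covers $\lambda=0$.

\begin{cor}\label{cor}
Let $0\leq\lambda\leq1$ and $\sum_nd_n^{-\theta}=\infty$. Then every inhibitory network that satisfies \textup{(S$_\lambda$)} and \textup{(G$_d$)} is well posed.
\end{cor}

\begin{proof}
By (\ref{MG}), $M_n(i)^{1/n}\leq Cd_{\ell(i)+n}$. So Theorem \ref{thm1} applies when $\lambda>0$.

For $\lambda=0$ we have $\theta=1$, and we return to (\ref{chain}). Put $\kappa_k=R(R+d_{\ell(o)+k})$ and $\hat u_n=u_n/((R+R^2)\kappa_0\cdots\kappa_{n-1})$. Then $\hat u_n\leq1$ and $d\hat u_n\leq\kappa_n\hat u_{n+1}dt$. Suppose that $\hat u_n\leq2^{n-k}$ on $[0,t]$ for all $n$. We claim that $\hat u_n\leq2^{n-k+1}$ on $[0,t+1/(4\kappa_k)]$ for all $n$. This is clear for $n\geq k-1$. For smaller $n$ it follows by downward induction, since on that interval
\[
\hat u_n\leq2^{n-k}+\frac{\kappa_n}{4\kappa_k}\,2^{n-k+2}\leq2^{n-k+1}.
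\]
At $t=0$ we may start from any $k$. Since $\sum_k1/\kappa_k=\infty$, we get $\hat u_0\leq2^{-p}$ on $\R_+$ for every $p$. Thus $u_0\equiv0$.
\end{proof}

\subsection{Non-uniqueness}\label{s2.2}
We now show that Corollary \ref{cor} is sharp, for every $\lambda$ and every sequence $d$.

\begin{theorem}\label{thm2}
Let $0\leq\lambda\leq1$ and $\sum_nd_n^{-\theta}<\infty$. Then there is an inhibitory network satisfying \textup{(S$_\lambda$)} and \textup{(G$_d$)} that has two strong solutions with different laws. Each is the almost sure limit of $Z_\Lambda$ along a sequence $\Lambda\uparrow\N$.

In this network every neuron has finitely many synapses, and $a_i=0$, $\phi_i(0)=0$, $L_i=1$ and $x^i\leq1$. When $\lambda=1$, all the intensities are $\phi_i(x)=x$.
\end{theorem}

\begin{proof}
We first build a deterministic system, with one equation per level, that carries a signal from infinity. We then realize it by large populations of neurons. Put
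\[
D_n=\tfrac12\min\{d_n,(n+1)^2\},\qquad P_n=D_0\cdots D_{n-1}.
\]
Since $2\theta>1$, we still have $\sum_nD_n^{-\theta}<\infty$.

\emph{Step 1: the signal.} Below we choose integers $n_1<n_2<\cdots$ and times $s_1>s_2>\cdots$ tending to zero. Given these, let
\[
b_j=n_{j+1}-n_j,\qquad\delta_j=s_j-s_{j+1},\qquad\Gamma_1=1,\qquad\Gamma_{j+1}=\Gamma_j\,b_j!/\delta_j^{b_j}.
\]
We say that $n$ is in block $j$ if $n_j<n\leq n_{j+1}$. For $n$ in block $j\geq2$ set
\begin{gather*}
G_n(t)=\Gamma_{j+1}\frac{(t-s_{j+1})^{n_{j+1}-n}}{(n_{j+1}-n)!}\,\mathbf 1_{[s_{j+1},s_j]}(t),\\
\tau_n=s_{j+1},\qquad T_n=s_{j-1},\qquad c_n=\frac{e\,\Gamma_{j+1}}{\delta_{j-1}},\qquad\tilde c_n=2\sum_{k=n}^{n_{j+3}}c_k .
\end{gather*}
Then
\begin{equation}\label{G}
G_n(t)\leq\int_0^tG_{n+1}(s)\,ds .
\end{equation}
In fact there is equality on the support of $G_n$. For $n=n_{j+1}$, this is the definition of $\Gamma_{j+2}$. We will choose $(n_j)$ and $(s_j)$ so that, with $0^0=1$,
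\begin{equation}\label{xi}
\xi_n:=\frac1{P_n}\sum_{k\geq n}\tilde c_k\frac{(\lambda T_k)^{k-n}}{(k-n)!}\leq2^{-n}\qquad\text{for all large }n.
\end{equation}

If $\lambda=0$, take $n_j=j$ and $s_j=\sum_{k\geq j}4/D_k$. Then $\Gamma_{j+1}=4^{-j}P_{j+1}/D_0$. Since $D_n\leq(n+1)^2$, we get $\xi_n=\tilde c_n/P_n=O(n^64^{-n})$.

If $\lambda>0$, take $n_j=j^2$. The function $\omega(y)=\sum_{l\geq0}\log_+(y/D_l)$ satisfies
\begin{equation}\label{omega}
\frac{y^n}{P_n}\leq e^{\omega(y)},\qquad\int_0^\infty\frac{\omega(y)}{y^{1+\theta}}\,dy=\frac1{\theta^2}\sum_lD_l^{-\theta}<\infty .
\end{equation}
By a change of variable, the increasing sequence
\[
\Omega_j=\omega\big(4(j+2)^{2\beta}/\lambda\big)+j^{3/2}
\]
satisfies $\sum_j\Omega_jj^{-3}<\infty$. Summation by parts shows that
\[
\eta_j=\sum_{l>j}\frac{\Omega_l-\Omega_{l-1}}{l^2-1}
\]
is finite, and it decreases to zero. We take $s_j=n_j^{-q}e^{\eta_j}$.

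With this choice $\delta_l\geq e^{\eta_l}q\,b_l\,n_{l+1}^{-\beta}$, and Stirling's formula gives
\[
\log(\Gamma_{l+1}/\Gamma_l)\leq b_l\,(\beta\log n_{l+1}-1-\log q-\eta_l)+O(\log(l+1)).
\]
Also $\sum_{l<j}b_l=n_j-1$ and $\sum_{l<j}b_l\log n_{l+1}=n_j\log n_j-n_j+O(j)$. Hence, for $k$ in block $j$,
\begin{align*}
\log\tilde c_k&\leq\log\Gamma_j+O(j\log j)\\
&\leq n_j(\beta\log n_j-\beta-1-\log q)-\sum_{l<j}b_l\eta_l+O(j\log j),\\
\log\frac{(\lambda T_k)^k}{k!}&=n_j(\log\lambda+1+\eta_{j-1}-\beta\log n_j)+O(j\log j).
\end{align*}
We add the two bounds. The main terms cancel, because $\log\lambda=\beta+\log q$ by (\ref{beta}). Exchanging the order of summation gives $\sum_{l<j}b_l(\eta_l-\eta_{j-1})=\Omega_{j-1}-\Omega_1$. Therefore
\begin{equation}\label{ck}
\begin{split}
\log\Big(\tilde c_k\frac{(\lambda T_k)^k}{k!}\Big)&\leq-\Omega_{j-1}+O(j\log j)\\
&\leq-\omega(4k^\beta/\lambda)-(j-1)^{3/2}+O(j\log j).
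\end{split}
\end{equation}
On the other hand $T_k\geq k^{-q}$, so (\ref{omega}) gives, for $k\geq n$,
\[
\frac{(\lambda T_k)^{k-n}}{P_n\,(k-n)!}\leq\frac{(\lambda T_k)^k}{k!}\,\frac{(k^\beta/\lambda)^n}{P_n}\leq4^{-n}\,\frac{(\lambda T_k)^k}{k!}\,e^{\omega(4k^\beta/\lambda)} .
\]
Together with (\ref{ck}), this shows that $\xi_n=O(4^{-n})$, and (\ref{xi}) is proved.

We fix $n_*>n_2$ such that $\xi_n\leq2^{-n}$, $T_n\leq1$ and $D_n\geq1$ for all $n\geq n_*$. From now on $n\geq n_*$. We put $\alpha_n=c_n/P_n$, and note that $\alpha_n\leq\xi_n\leq1$.

\emph{Step 2: a deterministic solution.} We construct continuous functions $0\leq y_n\leq2^{-n}$ such that
\begin{equation}\label{y}
y_n(t)=\int_{t\wedge T_n}^{T_n}\big(\alpha_ne^{-s}+D_nA_{n+1}'(s)\big)\,ds,
\end{equation}
where
\[
\varphi_n(y)=\lambda y+(1-\lambda)\min\{y,2y_n(\tau_n)\},\qquad A_n(t)=1-\exp\Big(-\int_0^t\varphi_n(y_n(s))\,ds\Big).
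\]
First set $y_n=0$ for $n>m$, and use (\ref{y}) as a downward recursion for $n\leq m$. The functions $Y_n=P_ny_n$ are nonincreasing and vanish from time $T_n$ on. Since $A_{n+1}'\leq\varphi_{n+1}(y_{n+1})\leq y_{n+1}$ and $T_n\leq1$, we have $Y_n\leq c_n+Y_{n+1}$. If $n$ is in block $j$, then $T_k\leq\tau_n$ for $k>n_{j+2}$, and so
\[
Y_n(\tau_n)\leq\sum_{k=n}^{n_{j+2}}c_k .
\]
Applied at $n+1$, this gives $c_n+2Y_{n+1}(\tau_{n+1})\leq\tilde c_n$. We return to (\ref{y}) with the bound $\varphi_{n+1}(y)\leq\lambda y+2y_{n+1}(\tau_{n+1})$, and obtain
\[
Y_n(t)\leq\int_t^\infty\big(\tilde c_n\mathbf 1_{\{s\leq T_n\}}+\lambda Y_{n+1}(s)\big)\,ds .
\]
By iteration,
\[
y_n(0)\leq\frac1{P_n}\sum_{k\geq n}\tilde c_k\,\frac{\lambda^{k-n}\,T_k^{k-n+1}}{(k-n+1)!}\leq\xi_n\leq2^{-n}.
\]
In particular $y_n$ is $(1+D_n)$-Lipschitz, whatever the value of $m$. By the Arzel\`a--Ascoli theorem, every $y_n$ converges uniformly along a common subsequence $m\to\infty$. Since $A_{n+1}'$ depends continuously on $y_{n+1}$ in the uniform norm, the limits satisfy (\ref{y}).

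We now fix these limits and the corresponding $\varphi_n$. The function $\varphi_n$ has slope $1$ up to $2y_n(\tau_n)$ and slope $\lambda$ afterwards. So it satisfies (S$_\lambda$), and it is the identity if $\lambda=1$. Let $x_n=y_n(0)$ and $\chi(t)=1-e^{-t}$, and define the order reversing maps
\begin{equation}\label{T}
(\T_nA)(t)=1-\exp\Big(-\int_0^t\varphi_n\big((x_n-\alpha_n\chi(s)-D_nA(s))_+\big)\,ds\Big).
\end{equation}
By (\ref{y}), the function $x_n-\alpha_n\chi-D_nA_{n+1}$ equals $y_n$ on $[0,T_n]$ and is negative afterwards. Thus $A_n=\T_nA_{n+1}$.

\emph{Step 3: even and odd truncations stay apart.} Put $\zeta_n=\exp(-2^{1-n})\,G_n/P_n$. For $n$ in block $j$ and $t$ in the support of $G_n$, we have
\[
\zeta_n(t)\leq\frac{\Gamma_{j+1}}{P_n}=\frac{\alpha_n\delta_{j-1}}e\leq y_n(t)\leq y_n(\tau_n).
\]
It follows that $0\leq\zeta_n\leq y_n$ and $\varphi_n(y_n\pm\zeta_n)=\varphi_n(y_n)\pm\zeta_n$ at all times. Define
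\[
A_n^\pm(t)=1-\exp\Big(-\int_0^t\varphi_n(y_n\pm\zeta_n)\,ds\Big).
\]
These integrals are at most $2^{1-n}$. The mean value theorem and (\ref{G}) give
\[
\pm D_n\big(A_{n+1}^\pm-A_{n+1}\big)(t)\geq D_n\exp(-2^{-n})\int_0^t\zeta_{n+1}(s)\,ds\geq\zeta_n(t).
\]
So the positive part in (\ref{T}) is at most $y_n-\zeta_n$ when $A=A_{n+1}^+$, and at least $y_n+\zeta_n$ when $A=A_{n+1}^-$. This shows that
\begin{equation}\label{alt}
\T_nA_{n+1}^+\leq A_n^-,\qquad\T_nA_{n+1}^-\geq A_n^+ .
\end{equation}
Let $B^m_{m+1}=0$ and $B^m_n=\T_nB^m_{n+1}$ for $n\leq m$. Since $B^m_{m+1}\leq A^-_{m+1}$, induction with (\ref{alt}) gives
\begin{equation}\label{gap}
B^m_{n_*}\geq A^+_{n_*}\ \text{ if $m-n_*$ is even},\qquad B^m_{n_*}\leq A^-_{n_*}\ \text{ if $m-n_*$ is odd}.
\end{equation}
The gap $\varepsilon=A^+_{n_*}(1)-A^-_{n_*}(1)$ is positive, because $\int_0^1G_{n_*}(s)\,ds>0$.

\emph{Step 4: the network.} Choose increasing integers $K_n$ such that
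\[
2\sum_{n\geq n_*}K_n^{-1/2}\,P_n/P_{n_*}\leq\varepsilon/3 .
\]
Level $n$ contains $K_n$ principal neurons, with intensity $\varphi_n$ and initial potential $x_n$. It also contains $K_n$ auxiliary neurons, with intensity $\phi(x)=x$, initial potential $1$ and no incoming synapses. A principal neuron of level $n$ receives the weight $-D_n/K_{n+1}$ from each principal neuron of level $n+1$, and the weight $-\alpha_n/K_{n+1}$ from each auxiliary neuron of that level. There are no other synapses and there is no drift. Condition (G$_d$) holds, since $D_n+\alpha_n\leq2D_n\leq d_n$. Every neuron spikes at most once.

Let $\Lambda_m$ consist of the principal neurons of levels at most $m$ and the auxiliary neurons of levels at most $m+1$. In $Z_{\Lambda_m}$, let $\hat B^m_n(t)$ and $\hat\chi_n(t)$ be the fractions of principal and auxiliary neurons of level $n$ that have spiked by time $t$. For $n\leq m+1$ we have $\E|\hat\chi_n(t)-\chi(t)|\leq K_n^{-1/2}$.

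Let $n\leq m$. Given the Poisson measures of the levels above $n$, the principal neurons of level $n$ spike independently. Each has spiked by time $t$ with the probability given by (\ref{T}), with $\hat\chi_{n+1}$ and $\hat B^m_{n+1}$ in place of $\chi$ and $A$. Hence the errors $E_n=\sup_{t\leq1}\E|\hat B^m_n(t)-B^m_n(t)|$ satisfy
\[
E_n\leq2K_n^{-1/2}+D_nE_{n+1},\qquad E_{m+1}=0 .
\]
It follows that $E_{n_*}\leq\varepsilon/3$ for every $m$.

It remains to take limits. We have $\hat B^{m+2}_{m+1}\geq0=\hat B^m_{m+1}$, and earlier spikes at one level lead to later spikes at the level below. So the spike time of any fixed neuron is monotone along even $m$, and also along odd $m$. This time is a candidate time or $+\infty$. Along each parity, the spike train of the neuron is therefore eventually constant on every bounded interval. Each equation in (\ref{eqX}) and (\ref{eqZ}) involves finitely many neurons, so both limits are solutions, and both are adapted. By (\ref{gap}), the probabilities that a principal neuron of level $n_*$ spikes by time $1$ in the two solutions differ by at least $\varepsilon/3$. This proves the theorem.
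\end{proof}

We close by applying the two results to explicit growth rates.

\begin{example}
Let $d_n=(n+1)^{a}\log^{b}(n+2)$ with $a,b\geq0$. By Corollary \ref{cor} and Theorem \ref{thm2}, all inhibitory networks satisfying (S$_\lambda$) and (G$_d$) are well posed if and only if $a<\beta$, or $a=\beta$ and $b\leq\beta$.

In particular, when $\phi_i(x)=x$, the growth $n^{1.27}$ always determines the process, while the growth $n^{1.28}$ need not. For $\lambda=0$, the network of Theorem \ref{thm2} uses only linear intensities and saturating intensities $\min\{x,\epsilon_i\}$. With these, uniqueness can already fail at the growth $n\log^2n$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Cot} M. Cottrell, \emph{Mathematical analysis of a neural network with inhibitory coupling}, Stochastic Process. Appl. 40 (1992), 103--126.

\bibitem{D-F-H} S. Delattre, N. Fournier and M. Hoffmann, \emph{Hawkes processes on large networks}, Ann. Appl. Probab. 26 (2016), 216--261.

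\bibitem{G-L} A. Galves and E. L\"ocherbach, \emph{Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets}, J. Stat. Phys. 151 (2013), 896--921.

\bibitem{G-R} A. Ganguly and K. Ramanan, \emph{Hydrodynamic limits of non-Markovian interacting particle systems on sparse graphs}, arXiv:2205.01587.

\bibitem{G-M} B. P. I. Gon\c{c}alves and L. Mauffret, \emph{Perfect simulation for interacting Hawkes processes with reset-induced variable length memory}, arXiv:2605.13519.

\bibitem{GM} K. Guha Mazumder, \emph{Existence and convergence of interacting particle systems on graphs}, arXiv:2408.07976.

\bibitem{H-N} O. H\"aggstr\"om and K. Nelander, \emph{Exact sampling from anti-monotone systems}, Statist. Neerlandica 52 (1998), 360--380.

\bibitem{H-L} P. Hodara and E. L\"ocherbach, \emph{Hawkes processes with variable length memory and an infinite number of components}, Adv. in Appl. Probab. 49 (2017), 84--107.

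\bibitem{K-M-R} F. I. Karpelevich, V. A. Malyshev and A. N. Rybko, \emph{Stochastic evolution of neural networks}, Markov Process. Related Fields 1 (1995), 141--161.

\bibitem{Kor} B. I. Korenblum, \emph{Quasianalytic classes of functions in a circle}, Soviet Math. Dokl. 6 (1965), 1155--1158.

\bibitem{N-S-V} F. Nazarov, M. Sodin and A. Volberg, \emph{Lower bounds for quasianalytic functions, I. How to control smooth functions}, Math. Scand. 95 (2004), 59--79.

\bibitem{P} I. Papageorgiou, \emph{Interacting systems of infinite spiking neurons with weights beyond uniform summability}, arXiv:1907.09012.

\bibitem{P2} I. Papageorgiou, \emph{Elephant reinforced Galves--L\"ocherbach networks}, arXiv:2608.10183.

\bibitem{P-S} M. D. Penrose and A. Sudbury, \emph{Exact and approximate results for deposition and annihilation processes on graphs}, arXiv:math/0503519.

\bibitem{Sz} G. Szeg\H{o}, \emph{\"Uber eine Eigenschaft der Exponentialreihe}, Sitzungsber. Berl. Math. Ges. 23 (1924), 50--64.

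\end{thebibliography}

\end{document}
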